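# Square-Root Data Selection for Direct Preference Optimization with Nonlinear Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct preference optimization (DPO) fine-tunes a language model on pairwise preferences. We ask how many preferences must be kept so that training on them gives the same predictions as training on all of them. A random subset of size $n$ has logit error of order $n^{-1/2}$. We prove that a well-chosen unweighted subset has maximum logit error $\tilde O(1/n)$. This holds for gradient descent and minibatch SGD on any smooth policy class, without convexity, data diversity, or a model of the labels. The bound is polynomial in the smoothness, total step size, and stability of the full-data run, and only logarithmic in the number of parameters. Our algorithm never trains on the full dataset. It reaches error $\varepsilon$ by keeping $\tilde O(1/\varepsilon)$ examples after reading $\tilde O(1/\varepsilon^2)$ labels, and both exponents are optimal. For training with clipped and noised gradients, we obtain the same rate for expected predictions under every architecture and optimizer. In contrast, exact gradient matching can be stuck at $n^{-1/2}$.

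## 1. Introduction

*Direct preference optimization (DPO)* (Rafailov et al., 2023) aligns a *large language model (LLM)* by minimizing a logistic loss on pairs of responses ranked by people. Labeling, storing, and training on these pairs is expensive. It is therefore natural to look for a small subset that trains the model as well as the whole dataset.

Kveton et al. (2025) formalized this problem through the *maximum logit error*. They distinguished an online setting, where labels must be requested, from an offline setting, where they are already known. Their D-optimal designs come with an $\tilde O(d/\sqrt n)$ bound in both settings, for log-linear policies with $d$ parameters and sufficiently diverse data. This leaves two questions. Can anything be proved for the nonlinear network that is actually trained, where $d$ is far larger than $n$? And can a subset chosen with knowledge of the labels beat the $n^{-1/2}$ rate of random sampling?

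There is a reason to expect a negative answer. In high dimension, the per-example gradients can be orthogonal. Then *every* subset misses the full gradient, and the trained parameters, by order $n^{-1/2}$. An analysis based on the size of the gradient mismatch cannot pass this barrier. Faster rates are known from discrepancy theory for linear and kernel models (Karnin and Liberty, 2019; Dwivedi and Mackey, 2022; Gong et al., 2024), where the features are fixed in advance. In a neural network, the features move, and their path depends on the subset.

We answer both questions positively. The key idea is to accept a parameter error of $n^{-1/2}$ and control its direction. We choose the subset so that the leading part of this error has a component of only $\tilde O(1/n)$ along any fixed direction. A logit depends on one direction to first order. We then show that all remaining effects, including the feedback of the error into later training steps, are of order $(n^{-1/2})^2$.

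Our contributions are as follows.

1. We propose an algorithm, `ThinDPO`, that needs one pilot run on a small random subset and $O(n^2)$ further gradient evaluations. It uses no Hessians and no evaluation prompts (Section 4).
2. We prove that its maximum logit error is $\tilde O(1/n)$ for smooth nonconvex policies (Theorem 2). To our knowledge, this is the first guarantee for nonconvex training in which an unweighted subset improves on the exponent of random sampling without a polynomial dependence on $d$.
3. For noisy training, we remove smoothness, stability, and all dependence on $d$ (Theorem 5).
4. We prove that the subset size and the number of labels are optimal up to logarithms, and that exact gradient matching loses a square root (Theorem 6).

Section 2 reviews DPO and its training, and Section 3 states the problem. Sections 4 and 5 contain the algorithms and their analysis, and Section 6 concludes. The proofs are in Appendix A and related work is in Appendix B.

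## 2. Background

We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix or multilinear form. The letter $C$ denotes a universal constant that may change between occurrences. For a family $a=(a_i)_{i\in[N]}$ and a nonempty $S\subseteq[N]$, let
$$
\mathrm{av}_S(a)=\frac1{|S|}\sum_{i\in S}a_i,\qquad D_S(a)=\mathrm{av}_S(a)-\mathrm{av}_{[N]}(a).
$$

### 2.1. Direct Preference Optimization

Data point $i\in[N]$ has a prompt $x_i$, responses $y_{i,1}$ and $y_{i,2}$, and a label $s_i\in\{0,1\}$ that is $1$ when the first response wins. Given a policy $\pi(\cdot\mid\cdot;\theta)$ with $\theta\in\mathbb R^d$, a reference policy $\pi_0$, and $\beta>0$, the *logit* is
$$
z_i(\theta)=\beta\log\frac{\pi(y_{i,1}\mid x_i;\theta)}{\pi_0(y_{i,1}\mid x_i)}-\beta\log\frac{\pi(y_{i,2}\mid x_i;\theta)}{\pi_0(y_{i,2}\mid x_i)} .
$$
The policy predicts that the first response wins with probability $\mu(z_i(\theta))$, where $\mu$ is the sigmoid. The loss and its gradient are
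$$
\ell_i(\theta)=\log(1+e^{z_i(\theta)})-s_iz_i(\theta),\qquad g_i(\theta)=\nabla\ell_i(\theta).
$$
Our upper bounds do not use this particular form. They apply equally to other per-example losses, with or without weight decay.

### 2.2. Gradient Training

A *schedule* consists of an initial point $\theta_0$ and weights $w_{t,i}\ge0$, for steps $t=0,\dots,T-1$, such that $\sum_t w_{t,i}\le\tau$ for every $i$. Training on $S$ produces
$$
\theta^S_{t+1}=\theta^S_t-\frac1{|S|}\sum_{i\in S}w_{t,i}\,g_i(\theta^S_t),\qquad \theta_0^S=\theta_0. \tag{1}
$$
We write $\theta_t=\theta_t^{[N]}$ for the *full-data run* and $\eta_t=\frac1N\sum_i w_{t,i}$ for its step size. Note that $\sum_t\eta_t\le\tau$.

Gradient descent is the case $w_{t,i}=\eta_t$. Minibatch SGD with step size $\eta$ and batches $B_t$ of size $B$ is the case $w_{t,i}=(\eta N/B)\mathbb 1\{i\in B_t\}$. Over whole epochs, in any fixed order, it has $\tau=\eta T$. Training on $S$ then skips the other examples and multiplies the step size by $N/|S|$.

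### 2.3. Noisy Training

We also consider training with clipping and noise, as in private learning (Abadi et al., 2016). Here $g_i$ is any measurable map with $\|g_i(\theta)\|\le1$. At step $t$, the optimizer chooses $\theta_t$ and observes
$$
\frac1{|S|}\sum_{i\in S}g_i(\theta_t)+\sigma\xi_t,\qquad \xi_t\sim\mathcal N(0,I_d). \tag{2}
$$
The iterate $\theta_t$ may be any measurable function of a random seed and the earlier observations. This includes ReLU networks, Adam, and random initialization. We write $\mathbb E_S$ for expectation over a run on a given set $S$.

## 3. Setting

The dataset and its labels are arbitrary and fixed. A selection algorithm knows the policy class and the training procedure, and outputs a set $S$ of at most $n<N$ indices.

**Offline feedback.** All labels are available, and the only constraint is $|S|\le n$.

**Online feedback.** A label is revealed only on request, and we also count the requests. We do not require every requested label to be kept in $S$.

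**Objective.** We want training on $S$ to reproduce the logits of the full-data run. The *maximum logit error* is
$$
\mathcal E(S)=\max_{i\in[N]}|z_i(\theta^S_T)-z_i(\theta_T)| .
$$
More generally, we fix a finite set $\mathcal F$ of *targets* $f:\mathbb R^d\to\mathbb R$, unknown to the algorithm, and bound $\max_{f\in\mathcal F}|f(\theta_T^S)-f(\theta_T)|$. The choice $\mathcal F=\{z_1,\dots,z_N\}$ gives $\mathcal E(S)$. Targets can also be validation losses or logits of unseen prompts.

## 4. Algorithms

Both of our algorithms repeatedly discard half of the remaining data. Each halving is nearly as accurate as random sampling for every statistic, and much more accurate for statistics that are linear in given vectors $v_i$.

### 4.1. Halving

**Algorithm 1** `Halve`$(S,v)$

1. If $|S|$ is odd, drop one index. Split the rest into pairs $(i_j,i'_j)$, $j\in[k]$.
2. Let $V=\max_{i\in S}\|v_i\|$, or $V=1$ if all $v_i$ vanish. With $\mathbf e_j$ the standard basis of $\mathbb R^k$, set
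$$u_j=\frac1{\sqrt2}\Big(\mathbf e_j,\ \frac{v_{i_j}-v_{i'_j}}{2V}\Big).$$
3. While some pair has no sign, perform a *pass*:
   - Draw a fresh $W\sim\mathcal N(0,I)$.
   - For each unsigned $j$ in turn, draw $\chi\in\{\pm1\}$ uniformly. With probability $\min\{1,\exp[(\|W\|^2-\|W+\chi u_j\|^2)/2]\}$, set $\chi_j\gets\chi$ and $W\gets W+\chi u_j$.
4. From pair $j$, output $i_j$ if $\chi_j=1$ and $i'_j$ otherwise.

Step 3 is a Metropolis version of the Gaussian fixed-point walk of Liu et al. (2022). The basis vectors in step 2 follow Harshaw et al. (2024). When $v=0$, the algorithm keeps a uniformly random member of each pair.

**Lemma 1.** *Let $|S|=m\ge2$, let $S'$ be the output of* `Halve`$(S,v)$, *and let $\delta\in(0,1/2]$. Each of the following holds with probability at least $1-\delta$.*

*(a) For fixed $d_1\times d_2$ matrices $a_i$,*
$$\|\mathrm{av}_{S'}(a)-\mathrm{av}_S(a)\|\le C\log^{3/2}\!\Big(\frac{m(d_1+d_2)}\delta\Big)\frac{\max_i\|a_i\|}{\sqrt m}.$$

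*(b) For a fixed vector $\psi$,*
$$|\langle\psi,\mathrm{av}_{S'}(v)-\mathrm{av}_S(v)\rangle|\le C\log^{3/2}\!\Big(\frac m\delta\Big)\frac{\|\psi\|\max_i\|v_i\|}{m}.$$

*Proof.* See Appendix A.1. ∎

### 4.2. Selection for Gradient Training

Ideally, $v_i$ would record the gradients of example $i$ along the full-data run. We cannot afford that run, and we do not need it. Whatever $v_i$ fails to record is still averaged out by Lemma 1(a). At size $m$, a description with accuracy $\sqrt m/n$ is therefore enough. This is at least $n^{-1/2}$, which is roughly the accuracy of a *pilot run* $\tilde\theta_t$ on a random subset. Moreover, large sets need only a few checkpoints.

Given an integer $K$, we split the steps into consecutive *segments* $I_1,\dots,I_{K'}$. Each segment is the longest run of remaining steps whose step sizes sum to at most $\tau/K$, or a single step if that step already exceeds $\tau/K$. Two adjacent segments have total step size above $\tau/K$, so $K'<2K$. Let $t_k$ be the first step of $I_k$. Define
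$$
P_{i,k}=\sum_{l\le k}\Big(\sum_{t\in I_l}w_{t,i}\Big)g_i(\tilde\theta_{t_l}),\qquad \alpha_k=\frac1\tau\sum_{t\in I_k\cup I_{k+1}}\eta_t,
$$
$$
v_i=\big(\sqrt{\alpha_1}P_{i,1},\ \dots,\ \sqrt{\alpha_{K'-1}}P_{i,K'-1},\ P_{i,K'}\big). \tag{3}
$$

**Algorithm 2** `ThinDPO`

1. Starting from $[N]$, apply `Halve` with $v=0$ until at most $n$ indices remain. Train on them by (1) to obtain the pilot run $\tilde\theta_t$.
2. Set $S\gets[N]$. While $|S|>n^2$, set $S\gets$ `Halve`$(S,0)$.
3. While $|S|>n$:
   - Compute $v_i$ for $i\in S$ by (3), with $K=\lceil n/\sqrt{|S|}\rceil$.
   - Set $S\gets$ `Halve`$(S,v)$.
4. Output $S$.

Step 2 reads no labels, so the algorithm reads at most $n^2+n$ labels and can be run online. A round of step 3 at size $m$ evaluates at most $2Km\le4n\sqrt m$ gradients. These counts decay geometrically and sum to less than $14n^2$, for any $N$ and $T$. Apart from the pilot run and bookkeeping for the indices and the schedule, the expected arithmetic cost is $\tilde O(n^2d)$.

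### 4.3. Selection for Noisy Training

For (2), let $\rho^2=T/\sigma^2$. The algorithm `NoisyThin` simulates $\lceil2N^2\log(4N^2/\delta)\rceil$ independent full-data runs. It computes the $N\times N$ matrix $\hat\Gamma$ whose $(i,j)$ entry is the average over these runs of
$$\sigma^{-2}\sum_{t<T}\langle g_i(\theta_t),g_j(\theta_t)\rangle .$$
It takes $v_1,\dots,v_N\in\mathbb R^N$ with Gram matrix $\hat\Gamma+\rho^2I$. Starting from $[N]$, it applies `Halve` with these vectors until at most $n$ indices remain. This takes polynomially many training runs and is much more expensive than `ThinDPO`.

## 5. Analysis

The analysis of `ThinDPO` uses two constants. The algorithm does not need to know either of them.

**Assumption 1 (Smoothness).** There is a convex set containing the unit balls around $\theta_0,\dots,\theta_T$ on which the first three derivatives of each $\ell_i$, and the first two derivatives of each $f\in\mathcal F$, are continuous and have norm at most $L$.

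The constant $L$ need not grow with $d$. Consider a feedforward network with bounded inputs, weight matrices of bounded operator norm, a softmax output, and an activation that vanishes at zero and has three bounded derivatives. Entrywise products satisfy $\|a\odot b\|\le\|a\|\|b\|$, so the chain rule bounds $L$ independently of the widths.

Let $H_t=\frac1N\sum_iw_{t,i}\nabla^2\ell_i(\theta_t)$. The Jacobian of the full-data run from step $r$ to step $t$ is
$$\Pi_{t,r}=(I-H_{t-1})\cdots(I-H_r),\qquad\Pi_{t,t}=I.$$

**Assumption 2 (Stability).** $\|\Pi_{t,r}\|\le\Lambda$ for all $r\le t\le T$.

This concerns only the full-data run. It always holds with $\Lambda=e^{L\tau}$. If all $L\eta_t\le2$ and $\nabla^2\ell_i\succeq-\nu I$, it holds with $\Lambda=e^{\nu\tau}$, which is $1$ for convex losses.

For $\delta\in(0,1/2]$, we abbreviate
$$A=\Lambda\max\{1,L\tau\},\qquad \iota=\log(NdT|\mathcal F|/\delta).$$

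### 5.1. Main Result

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $n\ge CA^4\iota^5$. With probability at least $1-\delta$, the output $S$ of* `ThinDPO` *satisfies*
$$
\max_{f\in\mathcal F}|f(\theta^S_T)-f(\theta_T)|\le \frac{C\,LA^3\iota^4}{n}.
$$
*In particular, $\mathcal E(S)=\tilde O(LA^3/n)$.*

The proof has two parts. For a target $f$, define
$$
c_t=\Pi_{T,t+1}^\top\nabla f(\theta_T),\qquad h^f_i=\sum_{t<T}w_{t,i}\langle c_t,g_i(\theta_t)\rangle. \tag{4}
$$
Up to sign, $h_i^f$ is the first-order influence of example $i$ on $f$. The first part shows that these influences explain the error up to $\tilde O(1/n)$, even though the parameters differ by $\tilde O(n^{-1/2})$.

**Theorem 3.** *Under the conditions of Theorem 2, let $S$ be obtained from $[N]$ by applying* `Halve` *until at most $n$ indices remain. The vectors in each round may be chosen arbitrarily before that round. With probability at least $1-\delta$,*
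$$\max_{t\le T}\|\theta_t^S-\theta_t\|\le \frac{CA\iota^{3/2}}{\sqrt n},\qquad \max_{f\in\mathcal F}\big|f(\theta_T^S)-f(\theta_T)+D_S(h^f)\big|\le\frac{CLA^3\iota^4}n .$$

The second part shows that `ThinDPO` balances the influences on all targets without computing any of them.

**Theorem 4.** *Under the conditions of Theorem 2, with probability at least $1-\delta$, the output of* `ThinDPO` *satisfies*
$$\max_{f\in\mathcal F}|D_S(h^f)|\le CLA^2\iota^3/n .$$

Theorem 2 follows by applying Theorems 3 and 4 with $\delta/2$ and adding the bounds.

### 5.2. Arbitrary Architectures and Optimizers

Under noisy training, both assumptions can be dropped if we compare expected predictions.

**Theorem 5.** *Consider any training procedure of the form (2), and let $\rho^2=T/\sigma^2$. Fix a finite set $\mathcal F$ of measurable functions of the run with values in $[0,1]$. With probability at least $1-\delta$, the output $S$ of* `NoisyThin` *satisfies*
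$$
\max_{f\in\mathcal F}\big|\mathbb E_Sf-\mathbb E_{[N]}f\big|\le\frac{C(\rho+\rho^2)\log^3(N|\mathcal F|/\delta)}n .
$$

Taking $f=\mu(z_i(\theta_T))$ matches all $N$ expected preference probabilities. Taking an indicator matches the probability of any event fixed in advance, such as the trained model passing an evaluation.

### 5.3. Lower Bounds

The lower bounds hold already for one gradient step on a log-linear policy. Let $z_i(\theta)=\langle\phi_i,\theta\rangle$ with $\|\phi_i\|\le1$, and let $\theta_0=0$, $T=1$, and $w_{0,i}=1$. Then $L=\Lambda=A=1$.

**Theorem 6.** *In this setting, the following hold.*

*(a) For every dataset and every $S$, $\mathcal E(S)\ge\|\theta_T^S-\theta_T\|^2$. If $N\ge2n$, there is a dataset on which $\|\theta_T^S-\theta_T\|^2\ge1/(8n)$ for all $|S|\le n$.*

*(b) Consider a randomized adaptive method that reads at most $Q\ge1$ labels, and let $N\ge640Q$. On some dataset with $d=1$, its maximum logit error is at least $1/(16\sqrt Q)$ with probability at least $1/4$.*

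*(c) If $N\ge4n$ is even, there is a dataset with the following property. Every $S$ that minimizes the gradient mismatch $\|D_S(g(\theta_0))\|$ over $|S|\le n$ has logit error at least $1/(24\sqrt n)$ at every data point.*

### 5.4. Discussion

**A square-root law.** For fixed $L$ and $A$, the worst-case cost of error $\varepsilon$ on large datasets is $\tilde\Theta(\varepsilon^{-2})$ labels and $\tilde\Theta(\varepsilon^{-1})$ training examples. In particular, $\tilde O(\sqrt N)$ examples reproduce the full-data logits to within $N^{-1/2}$, the usual scale of sampling noise in the dataset itself. By Theorem 6(c), this rate can require choosing a subset whose parameters are *not* the closest possible.

**Exact minimizers.** Kveton et al. (2025) compare an exact minimizer to a true parameter. We compare two training runs, so the two bounds measure different errors. Theorem 2 does cover exact regularized minimizers. Take log-linear logits with $\|\phi_i\|\le1$ and add $\lambda\|\theta\|^2/2$ to each loss, where $\lambda\le1$. On any subset, gradient descent from zero with step size $1/2$ comes within $1/n$ of the minimizer in $\tilde O(1/\lambda)$ steps, and we can take $L=3$ and $\Lambda=1$. The logits of the subset and full-data minimizers therefore differ by $\tilde O(\lambda^{-3}/n)$ once $n\ge\tilde\Omega(\lambda^{-4})$.

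**Reuse.** One subset can serve $M$ training runs that differ in $\beta$, schedule, loss, or architecture. It suffices to concatenate their vectors (3). Theorem 3 is unaffected, and the bound on $\|v_i\|$ in the proof of Theorem 4 grows by $\sqrt M$. After a union bound, all $M$ runs have error $\tilde O(LA^3\sqrt M/n)$.

**Limitations.** The selection cost is comparable to a constant number of epochs on $n^2$ examples, and Theorem 6(b) shows that about this many examples must be inspected. The gain is therefore in the size of the training set, and it does not speed up a single one-epoch run. The constant $A$ can be large for long or chaotic runs, and we have not optimized its power.

Some smoothness is also necessary in Theorem 2. On the dataset of Theorem 6(a) with $N=2n$, the $1$-Lipschitz ReLU target $N^{-1/2}\sum_j\max\{\langle\mathbf e_j,\theta\rangle-\frac1{2N},0\}$ has error at least $1/(4\sqrt N)$ for every $|S|\le n$.

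## 6. Conclusions

A small unweighted subset can reproduce the predictions of nonconvex DPO training at rate $\tilde O(1/n)$, even when its parameters cannot be reproduced faster than $n^{-1/2}$. The subset can be found from a pilot run and a nearly optimal number of labels. With gradient noise, the same rate holds for expected predictions of arbitrary models.

Our results are theoretical, and we have not evaluated the algorithms on LLMs. Two open problems are the optimal dependence on $A$ and a guarantee for individual runs of minibatch Adam without added noise.

## A. Proofs and Supporting Lemmas

### A.1. Proof of Lemma 1

We use the following result (Tropp, 2012, Theorem 1.5). For fixed $d_1\times d_2$ matrices $B_j$ and independent standard Gaussians $G_j$,
$$
\mathbb P\Big(\Big\|\sum_jG_jB_j\Big\|\ge x\Big)\le(d_1+d_2)\,e^{-x^2/(2\varsigma^2)}, \tag{5}
$$
where $\varsigma^2=\max\{\|\sum_jB_jB_j^\top\|,\|\sum_jB_j^\top B_j\|\}$.

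Condition on everything before a pass, so that its list of pairs is fixed. Each update is a Metropolis step with a symmetric proposal, and hence preserves $\mathcal N(0,I)$. Thus $W$ is standard Gaussian before and after every update. If $\varphi$ is its density, the update for pair $j$ is accepted with probability
$$\int\min\{\varphi(w),\varphi(w+u_j)\}\,dw=\mathbb P\big(|G_1|\ge\|u_j\|/2\big)>\tfrac12,$$
because $\|u_j\|\le1$. So all pairs are signed within $R=\lceil\log_2(2m/\delta)\rceil$ passes, except with probability $\delta/2$.

Let $W_r$ and $W_r'$ be the initial and final values of $W$ in pass $r$. If the algorithm has already finished, let both equal one fresh Gaussian. When all pairs are signed within $R$ passes,
$$
\sum_j\chi_ju_j=\sum_{r=1}^R(W'_r-W_r). \tag{6}
$$
Each of the $2R$ vectors on the right is standard Gaussian. We do not need them to be independent.

Dropping an index changes an average by at most $2\max_i\|a_i\|/m$. The rest of the change is
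$$\frac1k\sum_j\chi_jB_j,\qquad B_j=\frac{a_{i_j}-a_{i'_j}}2,\qquad k=\lfloor m/2\rfloor\ge m/3 .$$

For (a), the first block of (6) is $(\chi_j)_j/\sqrt2$. Hence $\sum_j\chi_jB_j$ is $\sqrt2$ times a sum of $2R$ Gaussian series, each with $\varsigma^2\le k\max_i\|a_i\|^2$. Applying (5) to each with failure probability $\delta/(4R)$ gives
$$\Big\|\frac1k\sum_j\chi_jB_j\Big\|\le4R\max_i\|a_i\|\sqrt{\frac{\log(4R(d_1+d_2)/\delta)}k}.$$

For (b), take $a_i=\langle\psi,v_i\rangle$. Then $\frac1k\sum_j\chi_jB_j$ equals $\sqrt2V/k$ times the inner product of $\psi$ with the second block of (6). This inner product is a sum of $2R$ variables with law $\mathcal N(0,\|\psi\|^2)$. Its absolute value is at most $2R\|\psi\|\sqrt{2\log(8R/\delta)}$, except with probability $\delta/2$. ∎

### A.2. Proof of Theorem 3

With minibatches, the gradient mismatches cancel only across steps. The following norm tracks this cancellation, as in the proof of the Rademacher–Menshov inequality.

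Let $J=1+\lceil\log_2T\rceil$. Let $\mathcal B$ be the set of dyadic intervals in $\{0,\dots,2^{J-1}-1\}$. They have $J$ different lengths, and there are fewer than $4T$ of them. For a sequence $p=(p_t)_{t<T}$ in $\mathbb R^d$, padded with zeros, define
$$\|p\|_{\mathcal B}^2=\sum_{I\in\mathcal B}\Big\|\sum_{t\in I}p_t\Big\|^2 .$$

**Lemma 7.** *For all sequences $p$ and $q$,*
$$\|p\|_{\mathcal B}\le\sqrt J\sum_t\|p_t\|,\qquad\Big|\sum_{r'<r}\langle p_r,q_{r'}\rangle\Big|\le\|p\|_{\mathcal B}\|q\|_{\mathcal B}.$$

*Proof.* The intervals of one length are disjoint, so they contribute at most $(\sum_t\|p_t\|)^2$ to $\|p\|_{\mathcal B}^2$. This proves the first claim.

For each $r'<r$, exactly one $I\in\mathcal B$ has $r'$ in its left half $I^-$ and $r$ in its right half $I^+$. The double sum is therefore $\sum_I\langle\sum_{r\in I^+}p_r,\sum_{r'\in I^-}q_{r'}\rangle$, and Cauchy–Schwarz gives the second claim. ∎

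**Step 1: A good event.** Define the gradient and Hessian mismatches along the full-data run,
$$\zeta_t=D_S\big((w_{t,i}g_i(\theta_t))_i\big),\qquad Z_t=D_S\big((w_{t,i}\nabla^2\ell_i(\theta_t))_i\big).$$

Consider $2T+1$ fixed families of matrices, each with at most $4Td$ rows and $d$ columns. Apply Lemma 1(a) to each family in each round, conditionally on the past. The input sizes $m$ exceed $n$ and at least halve in every round, so $\sum m^{-1/2}\le4n^{-1/2}$. By a union bound, with probability at least $1-\delta$, all the families satisfy
$$
\|D_S(a)\|\le\gamma\max_i\|a_i\|,\qquad \gamma=C_0\iota^{3/2}/\sqrt n, \tag{7}
$$
for a universal constant $C_0$. We use the following families, which depend only on the full-data run.

- For each $t\in[T]$, the vectors $\sum_{r<t}w_{r,i}\Pi_{t,r+1}g_i(\theta_r)$. Their norms are at most $\Lambda L\tau\le A$.
- The vectors $\big(\sum_{r\in I}w_{r,i}g_i(\theta_r)\big)_{I\in\mathcal B}$. By Lemma 7, their norms are at most $\sqrt JA$.
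- For each $t\in[T]$, the linear maps $c\mapsto\big(\sum_{r\in I,\,r<t}w_{r,i}\nabla^2\ell_i(\theta_r)\Pi_{t,r+1}^\top c\big)_{I\in\mathcal B}$. By Lemma 7, their norms are at most $\sqrt JA$.

Thus (7) gives, for all $t\le T$ and all unit vectors $c$,
$$
\Big\|\sum_{r<t}\Pi_{t,r+1}\zeta_r\Big\|\le\gamma A,\qquad\|\zeta\|_{\mathcal B}\le\gamma\sqrt JA, \tag{8}
$$
$$
\big\|\big(\mathbb 1\{r<t\}Z_r\Pi_{t,r+1}^\top c\big)_r\big\|_{\mathcal B}\le\gamma\sqrt JA. \tag{9}
$$
Since $J\le C\iota$, the condition $n\ge CA^4\iota^5$ ensures that $5J\gamma A^2\le1$. The rest of the proof is deterministic.

**Step 2: The parameter error.** Let $\Delta_t=\theta_t^S-\theta_t$. We prove by induction that
$$
\|\Delta_t\|\le2\gamma A,\qquad\Big\|\Delta_t+\sum_{r<t}\Pi_{t,r+1}\zeta_r\Big\|\le5J\gamma^2A^3. \tag{10}
$$
Both claims hold at $t=0$. Suppose that they hold at all $r<t$. Since $2\gamma A\le1$, Assumption 1 applies between $\theta_r$ and $\theta_r^S$.

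Let $\eta_r^S=\frac1{|S|}\sum_{i\in S}w_{r,i}$, and note that $\sum_r\eta_r^S\le\tau$. Taylor's theorem in (1) gives
$$\Delta_{r+1}=(I-H_r)\Delta_r-\zeta_r-Z_r\Delta_r-\omega_r,\qquad\|\omega_r\|\le\tfrac L2\eta_r^S\|\Delta_r\|^2 .$$
Unrolling this recursion,
$$
\Delta_t+\sum_{r<t}\Pi_{t,r+1}\zeta_r=-\sum_{r<t}\Pi_{t,r+1}Z_r\Delta_r-\sum_{r<t}\Pi_{t,r+1}\omega_r. \tag{11}
$$
The last sum has norm at most $\frac12\Lambda L\tau(2\gamma A)^2\le2\gamma^2A^3$.

In the other sum, $Z_r$ and $\Delta_r$ depend on the same subset, so we bound it through Lemma 7. For $r<t$, equation (1) also gives $\Delta_{r+1}-\Delta_r=-\zeta_r-\kappa_r$, where
$$\kappa_r=\frac1{|S|}\sum_{i\in S}w_{r,i}\big(g_i(\theta_r^S)-g_i(\theta_r)\big),\qquad\|\kappa_r\|\le2\gamma AL\eta_r^S .$$
Set $\kappa_r=0$ for $r\ge t$, and let $q=-\zeta-\kappa$. Then $\Delta_r=\sum_{r'<r}q_{r'}$ for all $r\le t$. By (8) and Lemma 7,
$$\|q\|_{\mathcal B}\le\gamma\sqrt JA+2\gamma\sqrt JAL\tau\le3\gamma\sqrt JA^2 .$$
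For a unit vector $c$, let $p$ be the sequence in (9). Since $Z_r$ is symmetric, Lemma 7 yields
$$\Big|\Big\langle c,\sum_{r<t}\Pi_{t,r+1}Z_r\Delta_r\Big\rangle\Big|=\Big|\sum_{r'<r}\langle p_r,q_{r'}\rangle\Big|\le3J\gamma^2A^3 .$$
This holds for every unit $c$, so (11) proves the second claim in (10). The first claim follows from it, from (8), and from $5J\gamma^2A^3\le\gamma A$.

**Step 3: The targets.** By (4),
$$\Big\langle\nabla f(\theta_T),\sum_{r<T}\Pi_{T,r+1}\zeta_r\Big\rangle=D_S(h^f).$$
Taylor's theorem for $f$ and (10) now give
$$|f(\theta_T^S)-f(\theta_T)+D_S(h^f)|\le5LJ\gamma^2A^3+2L\gamma^2A^2\le CLA^3\iota^4/n .$$
This completes the proof. ∎

### A.3. Proof of Theorem 4

Theorem 3 applies to the pilot subset. With probability at least $1-\delta/2$, it gives $\|\tilde\theta_t-\theta_t\|\le2\gamma A\le1$ for all $t$, where $\gamma=C\iota^{3/2}/\sqrt n$. We condition on such a pilot.

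Below, we use Lemma 1 at most twice for each target and each round, conditionally on the earlier rounds. After a union bound with total failure probability $\delta/2$, each logarithm in Lemma 1 is at most $C\iota$. Fix $f\in\mathcal F$ and write $h=h^f$. The quantity $D_S(h)$ is the sum, over all rounds, of the change in the average of $h$.

From (4), $c_{t-1}=(I-H_t)c_t$. Since $\|H_t\|\le L\eta_t$, we have
$$
\|c_t\|\le L\Lambda,\qquad\|c_t-c_{t-1}\|\le L^2\Lambda\eta_t,\qquad\|\theta_{t+1}-\theta_t\|\le L\eta_t. \tag{12}
$$

**Rounds with $m>n^2$.** We have $|h_i|\le L^2\Lambda\tau\le LA$. By Lemma 1(a) and a geometric sum, these rounds contribute at most $CLA\iota^{3/2}/n$ in total.

**Rounds with $n<m\le n^2$.** We approximate $h_i$ by
$$\tilde h_i=\sum_{k\le K'}\sum_{t\in I_k}w_{t,i}\langle c_{t_k},g_i(\tilde\theta_{t_k})\rangle,$$
and treat $\tilde h$ and $h-\tilde h$ separately.

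First, $\tilde h_i$ is linear in $v_i$. Summation by parts gives
$$\tilde h_i=\sum_{k<K'}\langle c_{t_k}-c_{t_{k+1}},P_{i,k}\rangle+\langle c_{t_{K'}},P_{i,K'}\rangle=\langle\psi,v_i\rangle,$$
where $\psi$ has blocks $(c_{t_k}-c_{t_{k+1}})/\sqrt{\alpha_k}$ for $k<K'$, followed by $c_{t_{K'}}$. By construction, $\alpha_k>0$ and $\sum_k\alpha_k\le2$. By (12), $\|c_{t_k}-c_{t_{k+1}}\|\le L^2\Lambda\tau\alpha_k$. Also $\|P_{i,k}\|\le L\tau$. Therefore,
$$\|\psi\|^2\le2L^4\Lambda^2\tau^2+L^2\Lambda^2\le3L^2A^2,\qquad\|v_i\|^2\le3A^2 .$$
By Lemma 1(b), the round changes the average of $\tilde h$ by at most $CLA^2\iota^{3/2}/m$.

Second, $h_i-\tilde h_i$ is small. Each segment is a single step or has total step size at most $\tau/K$. So for $t\in I_k$, (12) gives
$$\|c_t-c_{t_k}\|\le L^2\Lambda\tau/K,\qquad\|\theta_t-\tilde\theta_{t_k}\|\le L\tau/K+2\gamma A .$$
Since $g_i$ is bounded by $L$ and is $L$-Lipschitz,
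$$|h_i-\tilde h_i|\le\tau\Big[\frac{L^3\Lambda\tau}K+L^2\Lambda\Big(\frac{L\tau}K+2\gamma A\Big)\Big]\le2LA^2\Big(\frac1K+\gamma\Big).$$
By Lemma 1(a) and $K\ge n/\sqrt m$, the round changes the average of $h-\tilde h$ by at most $CLA^2\iota^{3/2}(1/n+\gamma/\sqrt m)$.

There are at most $1+\log_2n\le C\iota$ such rounds. Summing over all rounds,
$$|D_S(h)|\le CLA^2\iota^{3/2}\Big(\frac\iota n+\frac\gamma{\sqrt n}\Big)\le\frac{CLA^2\iota^3}n .$$
This completes the proof. ∎

### A.4. Proof of Theorem 5

Write $\mathbb E=\mathbb E_{[N]}$. On a full-data run, define
$$X_i=\sigma^{-1}\sum_{t<T}\langle g_i(\theta_t),\xi_t\rangle .$$
Since $\xi_t$ is independent of the past, $\mathbb EX_i=0$ and
$$\Gamma_{ij}:=\mathbb E[X_iX_j]=\sigma^{-2}\,\mathbb E\sum_{t<T}\langle g_i(\theta_t),g_j(\theta_t)\rangle .$$

**Step 1: Linearization.** Fix any $S$. Let $Y=D_S(X)$ and $U=\sigma^{-2}\sum_{t<T}\|D_S(g(\theta_t))\|^2$. Then $\mathbb EY=0$ and $\mathbb EU=\mathbb EY^2$.

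By (2), the likelihood ratio of a run on $S$ to a full-data run is $e^{Y-U/2}$. The variable $\Omega=e^{Y-U/2}-1-Y$ therefore has mean zero. It also satisfies $\Omega\ge-U/2$, because $e^x\ge1+x$. Its positive and negative parts thus have the same mean, which is at most $\mathbb EU/2$. For any $f$ with values in $[0,1]$, it follows that
$$
\big|\mathbb E_Sf-\mathbb Ef-\mathbb E[fY]\big|=|\mathbb E[f\Omega]|\le\tfrac12\mathbb EY^2. \tag{13}
$$

**Step 2: The estimated Gram matrix.** Each entry of $\hat\Gamma$ averages independent variables in $[-\rho^2,\rho^2]$. By Hoeffding's inequality, with probability at least $1-\delta/2$, every entry of $\hat\Gamma-\Gamma$ is at most $\rho^2/N$ in absolute value. Condition on this event. Then $\Gamma\preceq\hat\Gamma+\rho^2I$, which means that
$$
\mathbb E\Big(\sum_ia_iX_i\Big)^2\le\Big\|\sum_ia_iv_i\Big\|^2\quad\text{for all }a\in\mathbb R^N. \tag{14}
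$$
The vectors $v_i$ form a basis of $\mathbb R^N$. So for each $f\in\mathcal F$, there is a vector $\psi_f$ with $\langle\psi_f,v_i\rangle=\mathbb E[fX_i]$ for all $i$. Cauchy–Schwarz and (14) give $\|\psi_f\|\le1$. Combining (13) and (14), for every $S$,
$$|\mathbb E_Sf-\mathbb Ef|\le|\langle\psi_f,D_S(v)\rangle|+\tfrac12\|D_S(v)\|^2 .$$

**Step 3: Halving.** Let $\iota'=\log(N|\mathcal F|/\delta)$, and note that $\|v_i\|^2\le2\rho^2$. Sum both parts of Lemma 1 over the rounds and take a union bound. With probability at least $1-\delta/2$,
$$\max_{f\in\mathcal F}|\langle\psi_f,D_S(v)\rangle|\le C\rho\,\iota'^{3/2}/n,\qquad\|D_S(v)\|\le C\rho\,\iota'^{3/2}/\sqrt n .$$
Substituting these bounds completes the proof. ∎

### A.5. Proof of Theorem 6

Here $\theta_T^S=\frac1{|S|}\sum_{i\in S}(s_i-\frac12)\phi_i$. Let $\Delta=\theta_T^S-\theta_T=-D_S(g(\theta_0))$.

**(a)** We have $\|\Delta\|^2=D_S(a)$ for $a_i=(s_i-\frac12)\langle\phi_i,\Delta\rangle$. Since $|a_i|\le\mathcal E(S)/2$, we get $\|\Delta\|^2\le\mathcal E(S)$. For $\phi_i=\mathbf e_i$ and $s_i=1$,
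$$\|\Delta\|^2=\frac14\Big(\frac1{|S|}-\frac1N\Big)\ge\frac1{8n}.$$

**(b)** Let $\phi_i=1$ and $\epsilon=1/(8\sqrt Q)$. Draw a uniform sign $\chi$, and then independent labels with mean $\frac12+\chi\epsilon$.

The KL divergence between the two label distributions is $2\epsilon\log\frac{1+2\epsilon}{1-2\epsilon}\le\frac{32}3\epsilon^2$. By the chain rule, the two laws of the method's observations have divergence at most $1/6$. By Pinsker's inequality, their total variation distance is below $0.29$. The method's logit $\hat z$ therefore satisfies $\chi\hat z\le0$ with probability at least $0.35$.

By Chebyshev's inequality, $\chi\theta_T<\epsilon/2$ with probability at most $1/(N\epsilon^2)\le0.1$. Hence $|\hat z-\theta_T|\ge\epsilon/2$ with probability at least $1/4$. By averaging, the same holds for some fixed labeling.

**(c)** Let $b=1/(3\sqrt n)$ and let all $s_i=1$. In $\mathbb R^{N/2+1}$, define
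$$\phi_i=\begin{cases}(\frac12+b)\mathbf e_0+\frac12\mathbf e_i,&i\le N/2,\\ \frac12\mathbf e_0,&i>N/2.\end{cases}$$
Then $\|\phi_i\|\le1$. If a fraction $x$ of $S$ lies in the first group, then
$$4\|\Delta\|^2=b^2\Big(x-\frac12\Big)^2+\frac x4\Big(\frac1{|S|}-\frac2N\Big)+\frac1{8N}.$$
For $|S|\le n$ and $x\in[0,1]$, the derivative in $x$ is at least $-b^2+1/(8n)>0$. The value at $x=0$ does not depend on $|S|$. So every minimizer has $x=0$, and then
$$\Delta=-\frac b4\mathbf e_0-\frac1{4N}\sum_{i\le N/2}\mathbf e_i .$$
It follows that $\langle\phi_i,\Delta\rangle\le-b/8=-1/(24\sqrt n)$ for every $i$. ∎

## B. Related Work

### B.1. Active Learning for DPO

We take the maximum logit error and the two feedback settings from Kveton et al. (2025), who name log-linearity and their diversity constant as limitations of their analysis. Kim et al. (2026) use a G-optimal design in on-policy preference learning. Han et al. (2026) analyze sampling designs for DPO through a design covariance matrix. These designs aim to make each label informative. By Theorem 6(b), a method that keeps every label it reads cannot beat $n^{-1/2}$. Our faster rate comes from discarding examples after seeing their labels.

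### B.2. Data Selection

Mirzasoleiman et al. (2020) and Killamsetty et al. (2021) select weighted subsets to approximate the full gradient, and their guarantees depend on the size of the mismatch. Inane et al. (2026) study statistical limits of data selection and select subsets using aggregate gradients at checkpoints. Theorem 6(c) concerns the exact unweighted version of gradient matching.

Ma et al. (2018) show that a teacher who knows the true parameter can improve the rate by choosing a subset, for Gaussian means and one-dimensional classifiers. Sorscher et al. (2022) use a replica analysis of the perceptron to argue that pruning can improve scaling laws. Influences of the form (4) were used for data cleansing by Hara et al. (2019).

### B.3. Discrepancy and Thinning

Dimension-free vector balancing originates with Banaszczyk (1998). Efficient algorithms were given by Bansal et al. (2018), Alweiss et al. (2021), and Liu et al. (2022). Lemma 1 is a convenient variant of these results.

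Karnin and Liberty (2019) use repeated halving to obtain coresets of size $O(\sqrt d/\varepsilon)$ for losses of linear models. The closest work to ours is kernel thinning. Dwivedi and Mackey (2022) obtain a dimension-free $\tilde O(1/n)$ error for the average of a fixed function in a reproducing kernel Hilbert space, and Gong et al. (2024) apply thinning to kernel regression. Our contribution is to carry this rate through nonlinear training, where the features depend on the subset and the full-data trajectory is never computed.

Lu et al. (2022) balance gradients to reorder a whole dataset and speed up SGD, whereas we remove most of the dataset. Our use of fewer checkpoints on larger sets follows the idea of multilevel Monte Carlo (Giles, 2008).
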